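# Choosing the Whole Penalty by Validation

Claude

*Autonomous unpublished manuscript*

## 1 Validation over All Invariant Convex Penalties

### The problem

Consider the linear model

$$y=X\theta^*+\epsilon,\qquad \theta^*\in\mathbb R^p,$$

with independent $N(0,\sigma^2)$ errors. The data are split into a training set $T$ and a validation set $V$, with $|V|\le |T|$. Write $\|\cdot\|_T,\|\cdot\|_V$ for root mean squares over the two sets and $\Sigma_T,\Sigma_V$ for their normalized Gram matrices. For a coefficient vector $v$ we shorten $\|Xv\|_T$ to $\|v\|_T$, and likewise for $V$.

The note *Cross-validation Proof*, like Feng and Simon (2020), fixes $J$ penalty functions and tunes their multipliers. It bounds the cost of tuning by order $(J\log n/|V|)^{1/2}$, where $n$ is the sample size. This leaves open the choice of the penalty functions, and it is vacuous when $J$ is comparable to $n$.

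Here validation chooses the penalty function itself. Let $G$ be a compact group of orthogonal matrices. Let $\mathcal P$ contain **every** closed proper convex $P:\mathbb R^p\to(-\infty,\infty]$ with $P(g\theta)=P(\theta)$ for all $g\in G$. The joint problem is

$$\hat P\in\arg\min_{P\in\mathcal P}\|y-X\hat\theta(P)\|_V^2,$$

$$\hat\theta(P)=\arg\min_\theta\ \tfrac12\|y-X\theta\|_T^2+P(\theta).$$

If $G$ consists of the signed permutations, then $\mathcal P$ includes ridge, the lasso, the elastic net, and SLOPE with all $p$ weights free.

We show that, for well-conditioned designs and groups that admit a sorting map, this infinite-dimensional search costs no more than fitting order $D$ ordinary parameters. The number $D$ is defined below. It is $\log_2(1+p)$ for signed permutations and $\log_2(1+d)$ for penalties on the singular values of a $d\times d$ matrix.

Theorem 1 requires $p\le|V|$. Section 2.2 allows $p\gg n$ for Gaussian designs, using a finite list of penalties and a somewhat weaker guarantee. Section 2.3 gives lower bounds. In particular, with the symmetry of the sparse group lasso, which admits no sorting map, every estimator can be made to pay for order $p$ parameters.

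### Assumptions

- **Sorting.** There is a closed chamber $\mathcal C$ of a finite reflection group, acting on a subspace of $\mathbb R^p$, such that every $G$-orbit meets $\mathcal C$ and
$$\langle a,gb\rangle\le\langle a,b\rangle\qquad(a,b\in\mathcal C,\ g\in G).\tag{1}$$
For signed permutations, $\mathcal C=\{x_1\ge\dots\ge x_p\ge0\}$ and (1) is the rearrangement inequality. In general $\mathcal C$ is the orthogonal product of a subspace $F$ and irreducible chambers of dimensions $r_1,\dots,r_J$. Put
$$D=\dim F+\sum_{j=1}^J\log_2(1+r_j).$$
- **Design (Theorem 1 only).** The design is fixed, $\Sigma_T$ is invertible with condition number $\kappa$, and $L^{-1}\Sigma_T\preceq\Sigma_V\preceq L\Sigma_T$.

Throughout, $C$ and $c$ are positive absolute constants whose values may change.

**Theorem 1.** *Under these assumptions, for every $\theta^*$ and $t>0$, with probability at least $1-2e^{-t}$,*

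$$\|\hat\theta(\hat P)-\theta^*\|_V\le\min_{P\in\mathcal P}\|\hat\theta(P)-\theta^*\|_V+C\sigma\left(\frac{L\sqrt\kappa\,D+t}{|V|}\right)^{1/2}.$$

The penalty on the right is chosen with knowledge of both $\theta^*$ and the data. No smoothness, added ridge, sparsity or bound on the signal is needed.

### Earlier work

Lecué and Mitchell (2012) bound the cost of tuning through the complexity of the family of fits. The explicit bounds of Feng and Simon (2020) and Nguyen and Nguyen (2026) grow with the number of tuning parameters. In the sequence model, Kneip (1994) handles ordered linear smoothers, and Jiang and Zhang (2009) compete with all separable rules under moment conditions.

The closest work on symmetric penalties concerns uncorrelated Gaussian designs. Celentano and Montanari (2019) bound their asymptotic risk from below, and Celentano (2019) shows that they act almost like separable penalties. Hu and Lu (2019) find the asymptotically best SLOPE weights when the distribution of the coefficients is known, and point to a choice without that knowledge as the next goal. Zhang and Bu (2021) give numerical searches for the weights.

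The sorting assumption and the first facts in Step 0 come from the theory of Eaton triples and normal decomposition systems (Lewis, 1996). Steps 2–4 are standard (van de Geer, 2000). The main new ingredients are Lemma 1 and the entropy bound that follows from it.

### Proof

#### Step 0: Sort the coefficients

By (1), the orbit of $x$ meets $\mathcal C$ in exactly one point $x^\downarrow$, and

$$\max_{g\in G}\langle x,gx'\rangle=\langle x^\downarrow,x'^\downarrow\rangle,\qquad \|x^\downarrow-x'^\downarrow\|\le\|x-x'\|.\tag{2}$$

Call $x,x'$ *aligned* if $\langle x,x'\rangle=\langle x^\downarrow,x'^\downarrow\rangle$. For an aligned pair,

$$x+x'=g(x+x')^\downarrow\quad\Longrightarrow\quad x=gx^\downarrow,\ \ x'=gx'^\downarrow.\tag{3}$$

Indeed, with $b=(x+x')^\downarrow$,

$$\|b\|^2=\langle gb,x\rangle+\langle gb,x'\rangle\le\langle b,x^\downarrow+x'^\downarrow\rangle\le\|b\|\,\|x^\downarrow+x'^\downarrow\|=\|b\|^2 .$$

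So $b=x^\downarrow+x'^\downarrow$ and $\langle gb,x\rangle=\langle b,x^\downarrow\rangle$. By (2) this forces $\langle gx^\downarrow,x\rangle=\|x\|^2$. The same argument applies to $x'$.

Applying (1) to $\pm x$ shows that $G$ fixes each $x\in F$. Let $\mathcal C_0=\mathcal C\cap F^\perp$. For $b\in\mathcal C_0$, the Haar average of $gb$ is fixed by $G$, so it lies in $\mathcal C\cap-\mathcal C=F$. It also lies in $F^\perp$, so it is zero. Averaging (1) therefore gives

$$\langle a,b\rangle\ge0\qquad(a,b\in\mathcal C_0).\tag{4}$$

Let $\alpha_k$ be the simple roots of $\mathcal C$ and $\omega_k\in\mathcal C_0$ the dual basis. Then $\mathcal C=F+\operatorname{cone}\{\omega_k\}$, and the coefficient of $\omega_k$ in $x$ is $\langle\alpha_k,x\rangle$. By the classification of finite reflection groups, an irreducible factor of dimension above 8 is isometric to one of

$$\{x_1\ge\dots\ge x_r,\ \textstyle\sum x_k=0\},\qquad\{x_1\ge\dots\ge x_r\ge0\},\qquad\{x_1\ge\dots\ge x_{r-1}\ge|x_r|\}.$$

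For $k,l\le r-2$ we have $\alpha_k=e_k-e_{k+1}$. The product $\langle\omega_k,\omega_l\rangle$ equals $\min(k,l)\min(r-k,r-l)/r$ in the first case and $\min(k,l)$ in the others.

All three cones lie in the monotone cone, whose statistical dimension is $\sum_{k\le r}1/k$ (Amelunxen et al., 2014). Writing $\Pi$ for projection and $z$ for a standard Gaussian vector,

$$E\|\Pi_{\mathcal C}z\|^2\le CD.\tag{5}$$

In each such factor, cut $\{1,\dots,r-1\}$ into $O(\log r)$ intervals on which both $k$ and $r-k$ vary by a factor of at most $1.0004$. Call the intervals with at least two points *runs*. For run $i$, define:

- its length $\ell_i$;
- its *inner roots*, the $\alpha_k$ with both $k$ and $k+1$ in the run;
- their span $U_i$, which is the space of mean-zero vectors supported on the run;
- $\operatorname{osc}_i(x)$, the first entry of $x\in\mathcal C$ on the run minus the last.

Let $U_0$ be the orthogonal complement of $\bigoplus_{i\ge1}U_i$ in the span of $\mathcal C$. Both $\dim U_0$ and the number of runs are at most $CD$.

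The formulas above give numbers $\Gamma_{ij}\ge0$ such that, for inner roots $\alpha_k$ of run $i$ and $\alpha_l$ of run $j$,

$$\Gamma_{ij}\le\langle\omega_k,\omega_l\rangle\le1.001\,\Gamma_{ij},\qquad\Gamma_{ii}\ge\ell_i.\tag{6}$$

For the last inequality, a run $\{k_0,\dots,k_1\}$ has $\ell_i-1\le0.0004\min(k_0,r-k_1)$, while $\Gamma_{ii}\ge\min(k_0,r-k_1)/3$.

#### Step 1: Bound the entropy of the set of all fits

Let $\Theta_T=\{\hat\theta(P):P\in\mathcal P\}$. The training score at $\theta$ is

$$s=\zeta-\Sigma_T(\theta-\theta^*),\qquad\zeta=X_T^\top\epsilon_T/|T|.$$

If $\theta=\hat\theta(P)$, then $s\in\partial P(\theta)$. Invariance gives $\langle s,g\theta-\theta\rangle\le0$ for all $g$, so $\theta$ and $s$ are aligned. Conversely, an aligned $\theta$ is the fit for the penalty $x\mapsto\langle s^\downarrow,x^\downarrow\rangle$. Thus $\Theta_T$ is closed, and both minima over $\mathcal P$ are attained.

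A good fit is close to the fixed vector $\theta^*$, while its score is close to pure noise. The next lemma, proved in Section 2.1, says that two such vectors can be aligned only if one of them is nearly flat on each run.

**Lemma 1.** *Let $\zeta$ be centered Gaussian with covariance at most $\nu^2I$. With probability at least $1-e^{-t}$, every aligned pair $(\theta,s)$ and every $\varrho\ge\max\{\|\theta-\theta^*\|,\|s-\zeta\|,\nu\sqrt{D+t}\}$ satisfy*

$$\sum_i\ell_iM_i^2\le C\varrho^2,\qquad M_i=\min\{\operatorname{osc}_i(\theta^\downarrow),\operatorname{osc}_i(s^\downarrow)\}.$$

Rescale $X$ so that the eigenvalues of $\Sigma_T$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. This does not change the set of fitted values. Now

$$\max\{\|v\|,\|\Sigma_Tv\|\}\le\kappa^{1/4}\|v\|_T.\tag{7}$$

Work on the event of Lemma 1 with $\nu=\kappa^{1/4}\sigma/\sqrt{|T|}$. We claim that, for all $\rho\ge\sigma\sqrt{(D+t)/|T|}$ and $0<u\le\rho$, the metric entropy satisfies

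$$H\big(u,\{\theta\in\Theta_T:\|\theta-\theta^*\|_T\le\rho\},\|\cdot\|_T\big)\le C\sqrt\kappa\,D\,\frac\rho u.\tag{8}$$

By (7), Lemma 1 applies to each of these fits with $\varrho=\kappa^{1/4}\rho$. Let $I$ be the set of runs on which $\operatorname{osc}_i(s^\downarrow)<\operatorname{osc}_i(\theta^\downarrow)$, and let $\pi$ project onto $\bigoplus_{i\in I}U_i$. Encode the fit by

$$Z=(1-\pi)\theta^\downarrow+\pi s^\downarrow .$$

For two fits with the same $I$, alignment, (2) and (7) give

$$\begin{aligned}\|\theta-\theta'\|_T^2&=-\langle\theta-\theta',s-s'\rangle\le-\langle\theta^\downarrow-\theta'^\downarrow,s^\downarrow-s'^\downarrow\rangle\\&\le\|(1-\pi)(\theta^\downarrow-\theta'^\downarrow)\|\,\|s-s'\|+\|\theta-\theta'\|\,\|\pi(s^\downarrow-s'^\downarrow)\|\\&\le2\kappa^{1/4}\|Z-Z'\|\,\|\theta-\theta'\|_T .\end{aligned}$$

There are at most $e^{CD}$ choices of $I$, so it suffices to cover the codes. Fix $0<\eta\le1$.

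The $U_0$-component of $Z$ is within $\varrho$ of that of $\theta^{*\downarrow}$. Covering it to accuracy $\eta\varrho$ costs entropy at most $CD\log(3/\eta)$.

The $U_i$-component of $Z$ is monotone on its run, with entries bounded by $M_i$. Put $n_i=\lceil D\ell_iM_i^2/\varrho^2\rceil$. By Lemma 1, $\sum n_i\le CD$, so there are at most $e^{CD}$ possible sequences $(n_i)$.

Monotone functions bounded by one have $L_2$ entropy at most $C/\eta$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Given $n_i$, the $U_i$-component can therefore be covered to accuracy $\eta\varrho\sqrt{n_i/D}$ with entropy $C/\eta$.

Altogether, entropy $CD/\eta$ covers the codes to accuracy $C\eta\varrho$, and hence the fits to accuracy $C\eta\sqrt\kappa\rho$. This proves (8).

#### Step 2: Compare with the best fit

Write $\hat\theta=\hat\theta(\hat P)$, and let $\tilde\theta$ minimize $\|\theta-\theta^*\|_V$ over $\Theta_T$. Let $\hat\rho$ and $\tilde\rho$ be their errors in this norm. Since $\hat\theta$ has the smaller validation loss,

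$$\hat\rho^2-\tilde\rho^2\le2\big(\epsilon,X(\hat\theta-\tilde\theta)\big)_V,\tag{9}$$

where $(\cdot,\cdot)_V$ is the averaged inner product over $V$.

#### Step 3: Control the validation noise

Condition on the training data and put $\delta=\sigma\sqrt{(L\sqrt\kappa D+t)/|V|}$. For $\rho\ge\delta$, (8) shows that the fits with $\|\theta-\theta^*\|_V\le\rho$ have entropy at most $CL\sqrt\kappa D\rho/u$ in $\|\cdot\|_V$.

Let $\rho_j=2^j\max(\tilde\rho,\delta)$. Apply Dudley's bound and Gaussian concentration at each radius. With probability at least $1-\sum_{j\ge1}e^{-t-j}\ge1-e^{-t}$,

$$\big(\epsilon,X(\theta-\tilde\theta)\big)_V\le C\rho_j\delta\sqrt j\tag{10}$$

for all $j\ge1$ and all fits with $\|\theta-\theta^*\|_V\le\rho_j$.

#### Step 4: Conclude

If $\hat\rho\le\rho_0$, the theorem holds. Otherwise $\rho_{j-1}<\hat\rho\le\rho_j$ for some $j\ge1$, and (9) and (10) give $\hat\rho-\tilde\rho\le C\delta\sqrt j$. For $j\ge2$ we also have $\hat\rho-\tilde\rho\ge2^{j-2}\delta$. So $j$ is bounded by a constant, and $\hat\rho\le\tilde\rho+C\delta$. ∎

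## 2 Lemmas and Further Results

### 2.1 A fit and its score cannot both vary

#### Proof of Lemma 1

For $b\in\mathcal C_0$, let $T_b$ be the projection onto $Q=\operatorname{conv}(Gb)$. It is 1-Lipschitz, and $\|T_bx\|\le\|b\|$.

**Step 1: Two properties of $T_b$.** Let $x=gx^\downarrow$. By Moreau's identity, $x-T_bx$ minimizes $\frac12\|x-x'\|^2+\langle b,x'^\downarrow\rangle$ over $x'$. Replacing $x'$ by $gx'^\downarrow$ does not increase this criterion, so

$$T_bx=g\big(x^\downarrow-\Pi_{\mathcal C}(x^\downarrow-b)\big).\tag{11}$$

Hence $T_bx$ is 1-Lipschitz in $b$, and $T_bx=gb$ whenever $x^\downarrow-b\in\mathcal C$.

The same replacement shows that the projection of $x$ onto any invariant closed convex set lies in $g\mathcal C$. Applied to $Q$ and $-Q$, this gives $T_bx\in g\mathcal C_0$ and $T_b(-x)\in-g\mathcal C_0$. By (4), $\langle T_bx,T_b(-x)\rangle\le0$. Since $\zeta$ is symmetric,

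$$\|ET_b\zeta\|\le\tfrac12E\|T_b\zeta+T_b(-\zeta)\|\le\|b\|/\sqrt2 .$$

**Step 2: A uniform bound.** The function $\zeta\mapsto\langle T_b\theta^*,T_b\zeta\rangle$ is $\|b\|$-Lipschitz and has mean at most $0.71\|b\|^2$. Thus

$$\langle T_b\theta^*,T_b\zeta\rangle\le0.75\|b\|^2\tag{12}$$

except with probability $\exp(-c\|b\|^2/\nu^2)$.

For $j\ge0$ let $R_j=2^jC_1\nu\sqrt{D+t}$. By (5) and Sudakov's inequality, $\{b\in\mathcal C_0:R_j\le\|b\|\le2R_j\}$ has an $R_j/1000$-net with at most $e^{CD}$ points. For a large constant $C_1$, (12) holds on all these nets with probability at least $1-e^{-t}$.

**Step 3: Extract the common variation.** By (3), write $\theta=g\theta^\downarrow$ and $s=gs^\downarrow$. Define

$$a=\sum_{i:M_i>0}\frac{M_i}{\operatorname{osc}_i(\theta^\downarrow)}\sum_{\alpha_k\text{ inner in run }i}\langle\alpha_k,\theta^\downarrow\rangle\,\omega_k ,$$

and define $a'$ in the same way from $s^\downarrow$. Both $\theta^\downarrow-a$ and $s^\downarrow-a'$ lie in $\mathcal C$. So (11) gives $T_a\theta=ga$ and $T_{a'}s=ga'$.

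In both $a$ and $a'$, the coefficients on run $i$ are nonnegative and sum to $M_i$. By (6), each of $\|a\|^2$, $\|a'\|^2$ and $\langle a,a'\rangle$ lies between $\sum M_iM_j\Gamma_{ij}$ and $1.001$ times that sum. Therefore

$$\|a-a'\|\le0.05\|a\|,\qquad\sum_i\ell_iM_i^2\le\|a\|^2 .$$

If $\|a\|<R_0$, we are done. Otherwise choose a net point $b$ with $\|a-b\|\le0.001\|a\|$. The two Lipschitz properties give

$$\|T_b\theta^*-ga\|\le\varrho+0.001\|a\|,\qquad\|T_b\zeta-ga\|\le\varrho+0.101\|a\|.$$

It follows that $\langle T_b\theta^*,T_b\zeta\rangle\ge0.89\|a\|^2-2.01\varrho\|a\|$. By (12) the left side is at most $0.76\|a\|^2$. Hence $\|a\|\le16\varrho$. ∎

### 2.2 More coefficients than observations

Keep the sorting assumption. Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of the errors. Now $\kappa$ is the condition number of the unknown $\Sigma$, and $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$. Suppose we know a crude bound $N\ge\max(|T|,p,\|\theta^*\|)$ such that $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/N,N]$.

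For $m\ge D$, build a list $\mathcal L_m$ of invariant closed convex sets by making the following choices in every possible way.

1. Choose a set $S$ of at most $m$ simple roots, called *knots*.
2. Delete the knots from the Coxeter diagram, and mark each remaining connected piece *free* or *tight*.
3. Choose $a=a_0+\sum_{k\in S}a_k\omega_k/\|\omega_k\|$ with $a_0\in F$ and $a_k\ge0$. The $a_k$, and the coordinates of $a_0$ in a fixed orthonormal basis, are multiples of $N^{-10}$ of size at most $N^{10}$.

The corresponding set is

$$\{\theta:\ \Pi_F\theta=a_0,\ \ \langle\omega_k,\theta^\downarrow-a\rangle\le0\text{ for every }k\text{ outside the free pieces}\}.\tag{13}$$

For signed permutations, these constraints bound the sum of the $k$ largest absolute coefficients. There are at most $D+2m$ pieces, so $\log|\mathcal L_m|\le Cm\log N$.

Compute one training least squares fit over each set, discarding sets on which the minimum is not attained. Let $\check\theta$ be the fit with the smallest validation loss.

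**Theorem 2.** *For each $B\ge1$ there is a constant $C_B$ with the following property. Let $0<\tau<1$, $m\ge C_B\sqrt\kappa D/\tau$ and $|V|\ge C_B\tau^{-4}m\log N$. Fix $P\in\mathcal P$, which may depend on $(\theta^*,\Sigma,\sigma)$ but not on the data. With probability at least $1-1/N$,*

$$\|\check\theta-\theta^*\|_\Sigma\le(1+\tau)\|\theta_\lambda-\theta^*\|_\Sigma+\frac{C_B\sigma}{\tau^2}\left(\frac{m\log N}{|V|}\right)^{1/2}$$

*for every $\lambda>0$ and every minimizer $\theta_\lambda$ of $\frac12\|y-X\theta\|_T^2+\lambda P(\theta)$ such that $X_T\theta_\lambda\ne y_T$ and $\|\theta_\lambda-\theta^*\|_\Sigma\le B\sigma$.*

The condition $X_T\theta_\lambda\ne y_T$ holds almost surely if $P$ has a unique minimizer. The training residual may be arbitrarily small.

#### Proof

The use of local Gaussian widths follows Chatterjee (2014) and Han (2022). Lemma 1 then lets us replace an arbitrary invariant set by a member of the list.

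Put $n=|T|$ and condition on the training errors. We may assume $\|\epsilon\|_T\in[\sigma/2,2\sigma]$, which fails with probability at most $2e^{-cn}$. Change units so that $\|\epsilon\|_T=1$ and the eigenvalues of $\Sigma$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The coefficient grid then has mesh at most $N^{-8}$ and range at least $N^8$.

With $h=h(\theta)=\Sigma^{1/2}(\theta-\theta^*)$, the training residual is $\epsilon_T-Wh$, where $W$ is a standard Gaussian matrix. Write $\mathbb B$ for the unit ball and set

$$\psi(x)=\sqrt{1+x^2},\qquad w(A)=n^{-1/2}E\max_{h\in A}\langle z,h\rangle,\qquad w(\emptyset)=-\infty .$$

**Step 0: Gaussian comparison.** Let $t=C_1m\log N\le n$, where $C_1$ is large enough for all the union bounds below. Let $\Delta=C\sqrt{t/n}$. For a fixed nonempty compact $A\subset\{x_-\le\|h\|\le x\}$, each of the following fails with probability at most $Ce^{-t}$:

$$n^{-1/2}\min_{h\in A}\|\epsilon_T-Wh\|\ge\psi(x_-)-w(A)-\Delta x,\tag{14}$$

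$$n^{-1/2}\max_{\|u\|=1}\min_{h\in A}\langle u,\epsilon_T-Wh\rangle\le\psi(x)-w(A)+\Delta x,\tag{15}$$

$$\big|n^{-1/2}\max_{h\in A}\langle z,h\rangle-w(A)\big|\le\Delta x.\tag{16}$$

The last is Gaussian concentration. The others use Gordon's inequality (Thrampoulidis, Oymak and Hassibi, 2015): for compact index sets, continuous $\chi$ and independent standard Gaussian vectors $z,z'$,

$$\Pr\Big(\min_a\max_b\,[b^\top Wa+\chi(a,b)]<q\Big)\le2\Pr\Big(\min_a\max_b\,[\|a\|\langle z',b\rangle+\|b\|\langle z,a\rangle+\chi(a,b)]\le q\Big).$$

Take $(a,b)=(h,u)$ for (14). For (15), change signs and take $(a,b)=(u,h)$. In both cases, finish with (16) and

$$\big|\,\|\epsilon_T\pm xz'\|-\sqrt n\,\psi(x)\big|\le Cx\sqrt t\qquad\text{for all }x\ge0.$$

This last bound holds whenever $|\langle\epsilon_T,z'\rangle|$ and $|\|z'\|^2-n|$ are at most $C\sqrt{nt}$.

**Step 1: Find a benchmark for the competitors.** Radii and residual norms will be rounded to the grid $\Delta^2\mathbb Z$. For an invariant closed convex $K$, let $v_K(x)=\psi(x)-w(h(K)\cap x\mathbb B)$. Call a grid point $\rho\in[0,3B]$ *attainable* if some such $K$ and some $\beta\ge0$ satisfy

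$$\text{(i)}\ \ v_K(\rho)\le\beta+\Delta\rho+2\Delta^2,\qquad\quad\text{(ii)}\ \ v_K(x)\ge\beta-\Delta x\ \text{ for all }x\ge0 .$$

We claim that, with probability at least $1-1/(4N)$, the error of every competitor $\theta_\lambda$ rounds up to an attainable point.

A competitor minimizes the residual over $K_q=\{P\le q\}$, where $q=P(\theta_\lambda)$. Suppose its error rounds up to $\rho$ and its root mean square residual rounds down to $\beta$. Then two events occur:

- $E_q$: some $h\in h(K_q)$ with $\rho-\Delta^2\le\|h\|\le\rho$ has $\|\epsilon_T-Wh\|\le\sqrt n(\beta+\Delta^2)$.
- $E'_q$: some unit vector $u$ has $\langle u,\epsilon_T-Wh\rangle\ge\sqrt n\beta$ for all $h\in h(K_q)$. One can take the direction of the nonzero residual.

Fix $\beta$ and an unattainable $\rho$. Each $K_q$ violates (i) or (ii). In the first case $\Pr(E_q)\le Ce^{-t}$ by (14). In the second, $\Pr(E'_q)\le Ce^{-t}$ by (15). Both families of events are monotone in $q$, so the unions over these values of $q$ obey the same bounds.

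Finally, $\|W\|_{\rm op}\le3\sqrt N$ except with probability $e^{-N/2}$. On that event only $N^{C}$ pairs $(\rho,\beta)$ can arise, and the claim follows.

If no point is attainable, there is nothing more to prove. Otherwise let $\rho^*$ be the smallest attainable point, with witnesses $K$ and $\beta$. Put

$$\rho_0=\max(\rho^*,C_2\Delta/\tau^2),\qquad\rho_2=(1+\tau/2)\rho_0,$$

where $C_2$ is large depending on $B$. The condition on $|V|$ ensures $\rho_0\le3B$.

**Step 2: Solve an auxiliary problem.** Fix one vector $z$ with the following properties, which hold together with positive probability.

- We have $\|z\|\le2\sqrt N$.
- The conclusion of Lemma 1, at confidence parameter 1, holds for $\zeta=\Sigma^{1/2}z/\sqrt n$.
- Inequality (16) holds for $h(K')\cap x\mathbb B$ and for $h(K')\cap\{\|h\|=\rho_2\}$ whenever these are nonempty. Here $K'$ ranges over $\mathcal L_m\cup\{K\}$, and $x\le7B$ ranges over the grid.

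Let $f(h)=\psi(\|h\|)-\langle z,h\rangle/\sqrt n$. Its gradient is 1-Lipschitz. On $6B\mathbb B$ it is strongly convex with constant $\mu=(1+36B^2)^{-3/2}$.

By (i), some $h_1\in h(K)$ has $\|h_1\|\le\rho^*$ and $f(h_1)\le\beta+C\Delta\rho_0$. Let $h=h(\theta)$ minimize $f$ over $h(K)\cap2\rho_0\mathbb B$. By (ii), $f(h)\ge\beta-C\Delta\rho_0$. Strong convexity gives $\mu\|h-h_1\|^2\le C\Delta\rho_0$. Hence

$$\|h\|\le(1+\tau/8)\rho_0,\qquad f(h)\ge-C\Delta\rho_0.\tag{17}$$

The ball constraint is inactive, so

$$s=-\Sigma^{1/2}\nabla f(h)=\zeta-\Sigma^{1/2}h/\psi(\|h\|)$$

is normal to $K$ at $\theta$. Therefore $\theta$ and $s$ are aligned, say $\theta=g\theta^\downarrow$ and $s=gs^\downarrow$. Lemma 1 gives $\sum\ell_iM_i^2\le C\sqrt\kappa\rho_0^2$.

**Step 3: Round to a member of the list.** Let $\eta=c_B\tau/\sqrt\kappa$ with $c_B$ small. On each run, take whichever of $\theta^\downarrow$ and $s^\downarrow$ has the smaller oscillation. Cut the run into at most $1+1/\eta$ intervals on which that vector drops by at most $\eta M_i$. Mark these intervals tight if the vector is $\theta^\downarrow$, and free otherwise. All simple roots not inside an interval become knots. There are at most $CD/\eta\le m$ of them.

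Let $\pi_{\rm t}$ and $\pi_{\rm f}$ project onto the spans of the tight and free roots. Subtracting either projection replaces entries by their interval means, which preserves $\mathcal C$. Moreover,

$$\|\pi_{\rm t}\theta^\downarrow\|^2+\|\pi_{\rm f}s^\downarrow\|^2\le C\eta^2\sqrt\kappa\rho_0^2 .$$

The vector $a^\circ=(1-\pi_{\rm t}-\pi_{\rm f})\theta^\downarrow$ lies in $F+\operatorname{cone}\{\omega_k:k\in S\}$. By (4) its coefficients have size at most $\|\theta\|\le N^4$. Round them up to obtain a grid vector $a$. Then $a-a^\circ\in\mathcal C$ and $\|a-a^\circ\|\le N^{-7}$.

Let $K'$ be the resulting set (13), and put

$$\bar\theta=g(a+\pi_{\rm f}\theta^\downarrow),\qquad\bar s=g(1-\pi_{\rm f})s^\downarrow,\qquad\bar h=h(\bar\theta).$$

Both $a+\pi_{\rm f}\theta^\downarrow$ and $(1-\pi_{\rm f})s^\downarrow$ lie in $\mathcal C$, and $\bar\theta\in K'$. The vector $\bar s^\downarrow$ has no coefficient on a free $\omega_k$. So for every $\theta'\in K'$,

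$$\langle\bar s,\theta'\rangle\le\langle\bar s^\downarrow,\theta'^\downarrow\rangle\le\langle\bar s^\downarrow,a\rangle=\langle\bar s,\bar\theta\rangle .$$

By the choice of $\eta$ and $C_2$, both $\|\bar h-h\|$ and $\|\Sigma^{-1/2}(\bar s-s)\|$ are at most $\xi=\mu\tau\rho_0/32$. Thus

$$\langle\nabla f(\bar h),h'-\bar h\rangle\ge-2\xi\|h'-\bar h\|\qquad(h'\in h(K')).$$

If also $\|h'\|=\rho_2$, then $\|h'-\bar h\|\ge\tau\rho_0/4$, and strong convexity yields

$$f(h')\ge f(\bar h)+\mu\tau^2\rho_0^2/64.\tag{18}$$

Chebyshev's sum inequality gives $\langle s^\downarrow,\pi_{\rm t}\theta^\downarrow\rangle\ge0$. Since $\|s\|\le N^2$, we get $\langle s,\bar\theta-\theta\rangle\le N^{-5}$. Convexity and (17) then give

$$f(\bar h)\ge f(h)-\langle s,\bar\theta-\theta\rangle\ge-C\Delta\rho_0.\tag{19}$$

**Step 4: Return to the data.** The set $K'$ does not depend on $W$. Round $\|\bar h\|$ up to a grid point $\rho_1<\rho_2$. For convex $A$, the minimax theorem says that $n^{-1/2}\min_A\|\epsilon_T-Wh\|$ is the positive part of the left side of (15).

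By (15), (16) and (19), some point of $h(K')\cap\rho_1\mathbb B$ has root mean square residual at most $f(\bar h)+C\Delta\rho_0$. By (14), (16) and (18), every point of $h(K')$ with norm $\rho_2$ has root mean square residual at least

$$f(\bar h)+\mu\tau^2\rho_0^2/64-C\Delta\rho_0 .$$

For large $C_2$ the second value exceeds the first. By convexity, least squares over $K'$ has a minimizer, and every minimizer has error below $\rho_2$.

It remains to validate. Let $\Delta_V=C\sqrt{t/|V|}$. By Bernstein's inequality and a union bound, every listed fit with error $x$ has validation loss within $\Delta_V(x^2+\sigma x)$ of $\|\epsilon\|_V^2+x^2$. Comparing $\check\theta$ with the fit over $K'$ gives

$$\|\check\theta-\theta^*\|_\Sigma\le\rho_2+C_B\Delta_V.$$

By Step 1, $\rho^*\le\|\theta_\lambda-\theta^*\|_\Sigma+\Delta^2$ for every competitor. Restoring the units finishes the proof. ∎

### 2.3 Lower bounds

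Return to fixed designs, with $\Sigma_T=\Sigma_V=\Sigma$.

**Theorem 3.**

*(a) Let $G$ be the signed permutations, $\Sigma=I$, $|T|=|V|$ and $\theta^*=0$. The best fit has no error, but for large $p$,*

$$E\|\hat\theta(\hat P)\|_V^2\ge c\,\sigma^2\log p/|V|.$$

*(b) Let $G$ act by signed permutations within each of $J$ blocks of size $r\ge2$. There is a $\Sigma$ with $\kappa\le400r^2$ for which statement $(*)$ below holds with $c_0=1/4$.*

*(c) Split the coefficients into $r$ groups of size $d\ge2$. Let $G$ permute the groups and act on each separately by a compact group $H\subset O(d)$ that is not transitive on the sphere. Then $(*)$ holds with $\Sigma=I$ and $c_0=1/(2d)$.*

*$(*)$ If $|V|\le c_0|T|/2$, then for every estimator $\check\theta$ using all the data there are $\theta^*$ and a nonrandom $P\in\mathcal P$ with*

$$E\|\hat\theta(P)-\theta^*\|_V^2\le(1-c_0)\frac{\sigma^2p}{|T|},\qquad E\|\check\theta-\theta^*\|_V^2\ge\Big(1-\frac{c_0}2\Big)\frac{\sigma^2p}{|T|}.$$

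Part (a) matches Theorem 1 up to constants. In (b), $p\ge J\sqrt\kappa/20$, so no estimator improves the factor $\sqrt\kappa D$ in that example by more than order $\log r$. We do not close this logarithmic gap.

Part (c) gives a dichotomy for fixed $d$ and orthogonal design. If $H$ is transitive on the sphere, Theorem 1 applies and the cost is at most order $\log r$ parameters. Otherwise it is order $r$.

#### Proof

Choose units with $\sigma^2=|T|$, so that $\zeta\sim N(0,\Sigma)$.

**Part (a).** Write $\zeta=gx$ with $x=\zeta^\downarrow$. By (3), $\Theta_T=g\{a\in\mathcal C:x-a\in\mathcal C\}$. Validation selects the $\hat a$ that maximizes $2\langle z,a\rangle-\|a\|^2$, where $z$ is standard Gaussian and independent of $x$.

Consider the indices $k=2^i\in[p^{1/4},p^{1/2}]$. Binomial concentration for the order statistics gives $x_k-x_{2k}\ge c/\sqrt{\log p}\ge k^{-1/2}$ for all of them, with probability tending to one. On this event, let $u_i$ be the multiple of $\sum_{k\le l<2k}(x_l-x_{l+1})\omega_l$ whose coefficients sum to $k^{-1/2}$. Then $\|u_i\|\ge1$ and $\langle u_i,u_j\rangle\le2\cdot2^{-|i-j|/2}$.

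For a small constant $c$, the vector $c\sum_i1\{\langle z,u_i\rangle>0\}u_i$ is feasible, and its expected objective is at least a constant times $\log p$. The maximum is nonnegative and at most $2\|\hat a\|\,\|\Pi_{\mathcal C}z\|$. Cauchy–Schwarz and (5) give $E\|\hat a\|^2\ge c\log p$.

**A reduction for (b) and (c).** A nonempty open cone contains arbitrarily large balls. The minimax risk over it therefore equals the unrestricted normal means risk $p|T|/(|T|+|V|)$, which exceeds $(1-c_0/2)p$. It suffices to find an open cone on which some penalty always has risk at most $(1-c_0)p$.

We take $P$ to be the indicator of an invariant closed convex set $K\ni\theta^*$. If $b$ is normal to $K$ at $\theta^*$, the error $v$ satisfies $\|v\|_V^2\le\langle\zeta,v\rangle\le\langle\zeta-b,v\rangle$. Hence

$$\|v\|_V\le\|\Sigma^{-1/2}(\zeta-b)\|.\tag{20}$$

**Part (b).** Take $\theta^*$ in the interior of $\mathcal C$ and $K=\operatorname{conv}(G\theta^*)$. By (1), every $b\in\mathcal C$ is normal to $K$ at $\theta^*$.

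On each block let $a=(r,r-1,\dots,1)$ and $\Sigma=I+q^2aa^\top$, with $q^2=360/r$. Then $\kappa\le400r^2$, and $\zeta=z+qz_0a$ for independent standard Gaussian $z$ and $z_0$. Let $\bar z$ be $z$ clipped to $[-3,3]$, and take $b=6a+\bar z$, which is nonnegative and nonincreasing. By (20), the risk per block is at most

$$E\|z-\bar z\|^2+E(z_0-6/q)^2\le0.01r+1+0.1r\le0.75r .$$

**Part (c).** The sphere is connected and $H$ is not transitive, so there are infinitely many orbits on it. The set of $\theta^*=(\mu_1,\dots,\mu_r)$ with nonzero groups and

$$\max_{g\in H}\langle\mu_j,g\mu_k\rangle<\|\mu_j\|^2\qquad(j\ne k)$$

is therefore a nonempty open cone. Let $Q$ be the convex hull of the orbits $H\mu_j$, and let $K=Q^r$.

The vector $u_j=\mu_j/\|\mu_j\|$ is normal to $Q$ at $\mu_j$. Taking $b_j=\langle\zeta_j,u_j\rangle_+u_j$ in (20) bounds the risk per group by $d-1/2$. ∎

## 3 Examples

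In each case the design must satisfy the conditions of Theorem 1 or Theorem 2.

#### Ridge regression with $J$ blocks

Let $G$ be the product of the orthogonal groups of the blocks. The chamber is an orthant of dimension $J$, so $D=J$. For bounded $\kappa$ and $L$, Theorem 1 gives the remainder $\sigma(J/|V|)^{1/2}$ with no logarithm. It covers every convex penalty that depends only on the block norms.

#### Lasso, elastic net and SLOPE

For signed permutations, $D=\log_2(1+p)$. Step 1 shows that the SLOPE norms already produce all of $\Theta_T$. So for bounded $\kappa$ and $L$, tuning all $p$ SLOPE weights adds order $\sigma(\log p/|V|)^{1/2}$ to the error of the best such penalty. Counting parameters would give $(p\log n/|V|)^{1/2}$.

Permutations without signs have $D=1+\log_2p$. This class also includes positivity constraints, simplex constraints and entropy penalties.

#### Group penalties

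Take $r$ groups of equal size, with $G$ rotating each group and permuting the groups. Sorting the group norms verifies (1), and $D=\log_2(1+r)$. The class contains the group lasso and group SLOPE.

If rotations are replaced by signed permutations within groups, we obtain the symmetry of the sparse group lasso. Theorem 3(c) applies to that larger class when the groups have size at least two.

#### Low-rank matrices

For $d_1\times d_2$ matrices, let $G$ act by orthogonal multiplication on both sides. Sorting returns the singular values, and (1) is von Neumann's trace inequality. Here $D=\log_2(1+\min(d_1,d_2))$. The class contains the nuclear norm and all Schatten and Ky Fan norms.

#### Wavelet regression

Allow signed permutations within each resolution level. Then $D=O(\log^2p)$, and $\mathcal P$ contains every Besov sequence norm.

When $\Sigma_T=I$, the search is also easy to compute, for this group or any other that satisfies the sorting assumption. Write the training least squares estimate as $gx$ with $x\in\mathcal C$. By (3),

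$$\Theta_T=g\{a\in\operatorname{span}\mathcal C:\ 0\le\langle\alpha_k,a\rangle\le\langle\alpha_k,x\rangle\text{ for all }k\}.$$

Validation over all of $\mathcal P$ is then one quadratic program with box constraints. For other designs we do not claim an efficient algorithm.
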